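\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\per}{per}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Mallows Model with $L_\alpha$ Distances:\\ A Short Proof of Efficient Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{$L_\alpha$ Mallows model} gives a ranking $\pi$ of $n$ items probability proportional to $\exp(-\beta\sum_i|\pi(i)-\sigma(i)|^\alpha)$, where $\sigma$ is a central ranking. For $\alpha\ge1$ and $\beta>0$, Alimohammadi and Asgari gave a Fully Polynomial-Time Approximation Scheme (FPTAS) for sampling from this model and computing its partition function. Most of their proof goes into showing that long displacements are unlikely.

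We replace that analysis with one counting argument: in a symmetric nonnegative matrix with unit diagonal, no square submatrix has a larger permanent than the matrix itself. This gives a short, self-contained proof of the full theorem. The argument does not use convexity, and it also gives an almost linear time algorithm for every $\alpha>0$, including the range $\alpha<1$ that they left open.
\end{abstract}

\section{Introduction}

Rankings collected from voters, customers or sports analysts tend to scatter around a consensus. To fit a model of this scatter one needs its normalizing constant, and to make predictions one needs to draw new rankings from it.

The \textit{Mallows model} \cite{mallows,diaconis} describes the scatter through a distance to a central ranking $\sigma\in S_n$. We consider the version studied by Alimohammadi and Asgari \cite{AA}:
\[
\P_{\alpha,\beta,\sigma}(\pi):=\frac{e^{-\beta d_\alpha(\pi,\sigma)}}{Z_n},
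\qquad
d_\alpha(\pi,\sigma):=\sum_{i=1}^n|\pi(i)-\sigma(i)|^\alpha .
\]
Here $\alpha,\beta>0$, and the normalizing constant $Z_n$ is called the partition function. Our contributions are as follows.

\smallskip
\noindent\textbf{Efficient Sampling.} Our main purpose is a simpler proof of the FPTAS of \cite[Theorem 3.1]{AA}, stated below as Theorem~\ref{thm:main}. The original proof bounds the ratio $\P(\pi(i)=j+1)/\P(\pi(i)=j)$. It uses one family of swaps, a second family for the cases where the first loses weight, and separate estimates for $\alpha=1$ and $\alpha>1$. We replace all of these with Lemma~\ref{lem:per}, in whose proof $\alpha$ and $\beta$ play no role. The other two steps, truncation and dynamic programming, are those of \cite{AA}, and we prove them in full. The same lemma extends the theorem to all $\alpha>0$ and improves its running time (Theorem~\ref{thm:all}).

\smallskip
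\noindent\textbf{Parameter Estimation.} The estimation result \cite[Theorem 2.4]{AA} is false as stated. Section~\ref{sec:mle} explains why and proves a corrected version. The sampling results do not depend on that section.

\medskip
\noindent\textbf{Related Work}
The closest work is \cite{AA}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. When $\beta$ tends to zero with $n$, Zhong \cite{zhong} analyzed hit and run samplers for $\alpha=1,2$, and Mukherjee \cite{mukherjee} and Tripathi \cite{tripathi} found asymptotics for the partition function.

The partition function is a permanent, so the Markov chain algorithm of Jerrum, Sinclair and Vigoda \cite{JSV} gives a sampler and a randomized estimate of it. Theorem~\ref{thm:main} asks for a deterministic estimate. For general nonnegative matrices, recent deterministic algorithms achieve only a factor $e^{o(n)}$ \cite{KLM}.

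In statistical mechanics the model is known as a spatial random permutation. Its jumps were studied by Biskup and Richthammer \cite{BR} for convex potentials on the line and by Betz \cite{betz} on periodic lattices. Fyodorov and Muirhead \cite{FM} treated $\alpha=1$ through permanents of positive definite matrices.

The technique behind Lemma~\ref{lem:per} is classical. Two matchings are superimposed in \cite{JSV} to compare the weights of matchings with holes, and the count of two colorings per cycle is standard (see, e.g., \cite[Appendix G]{HKV}). For positive semidefinite matrices, the lemma also follows from the Cauchy--Schwarz inequality for permanents of Marcus and Newman \cite{MN}. That route covers $\alpha\le2$, but the kernel $e^{-\beta|x|^\alpha}$ is not positive definite for $\alpha>2$. A bound of similar shape on single marginals appears in recent work on Chollet's conjecture \cite[Section 2]{chollet}. We have not seen the lemma stated for all symmetric nonnegative matrices, or applied to this problem.

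\section{Efficient Sampling}\label{sec:sampling}

As in \cite{AA}, the parameters $\alpha$ and $\beta$ are fixed, and running times count arithmetic operations and random choices.\footnote{For bit complexity, round the matrix entries that the algorithm uses down to dyadic rationals, with relative error at most $\epsilon/n$. Simulate each random choice by fair coins, with total variation error at most $\epsilon/n$. All numbers then have polynomially many bits, and the overall error is at most $3\epsilon$.}

\begin{theorem}[Alimohammadi and Asgari]\label{thm:main}
Fix $\alpha\ge1$ and $\beta>0$. Given $n$, $\sigma\in S_n$ and $0<\epsilon<1$, one can, in time polynomial in $n$ and $1/\epsilon$,
\begin{enumerate}
\item[(i)] deterministically compute $\hat Z$ with $(1-\epsilon)Z_n\le\hat Z\le Z_n$, and
\item[(ii)] draw a ranking whose law is within $\epsilon$ of $\P_{\alpha,\beta,\sigma}$ in total variation.
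\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Outline:}
Since $d_\alpha(\pi\circ\sigma,\sigma)=d_\alpha(\pi,\id)$, it suffices to treat $\P:=\P_{\alpha,\beta,\id}$ and compose the sample with $\sigma$. Put
\[
A[i,j]:=e^{-\beta|i-j|^\alpha},\qquad i,j\in[n]:=\{1,\dots,n\}.
\]
We view $(i,j)$ as an edge joining row $i$ to column $j$, and a permutation $\pi$ as the perfect matching with edges $(i,\pi(i))$. The \emph{weight} $w(M)$ of a multiset $M$ of edges is the product of the corresponding entries of $A$. Thus $Z_n=\per A$ and $\P(\pi)=w(\pi)/\per A$.

We show that each edge occurs with probability at most its weight. A union bound then confines $\pi$ to a band of logarithmic width, where a recursion over subsets counts and samples exactly.

\subsection{Marginal Decay}

Write $A[I,J]$ for the submatrix with rows $I$ and columns $J$. The empty matrix has permanent $1$.

\begin{lemma}\label{lem:per}
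Let $A$ be any symmetric nonnegative $n\times n$ matrix with unit diagonal. Then
\[
\per A[I,J]\le\per A\qquad\text{for all } I,J\subseteq[n] \text{ with } |I|=|J|.
\]
Consequently, if $\P(\pi)=w(\pi)/\per A$, then $\P(M\subseteq\pi)\le w(M)$ for every set $M$ of edges.
\end{lemma}

The idea is to overlay a matching from $I$ to $J$ with one from $J$ to $I$. Row $x$ and column $x$ then have equal degrees. Diagonal edges, which have weight $1$, can therefore complete the overlay to a union of two permutations. The count is carried out in Appendix~\ref{app:per}. For a single edge in the Mallows model, the lemma says
\begin{equation}\label{eq:decay}
\P(\pi(i)=j)\le e^{-\beta|i-j|^\alpha}.
\end{equation}

\subsection{Truncated Distribution}

Let $\Omega_k$ be the set of permutations with $|\pi(i)-i|\le k$ for all $i$. For $\Omega\subseteq S_n$, write $Z(\Omega):=\sum_{\pi\in\Omega}w(\pi)$.

\begin{lemma}\label{lem:trunc}
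Let $\alpha\ge1$ and $k=\lceil\beta^{-1}\log(n^2/\epsilon)\rceil$. Then
\[
(1-\epsilon)Z_n\le Z(\Omega_k)\le Z_n
\qquad\text{and}\qquad
\|\P-\P(\,\cdot\mid\Omega_k)\|_{\mathrm{TV}}\le\epsilon .
\]
\end{lemma}

This follows by summing \eqref{eq:decay} over the edges outside the band (Appendix~\ref{app:trunc}).

\subsection{Sampling from the Truncated Distribution}

The algorithm records which columns are used by the first $t$ rows. For $0\le t\le n$, a \emph{state of layer $t$} is a $t$-element set $S\subseteq[n]$ with $[t-k]\subseteq S\subseteq[t+k]$, where $[r]=\emptyset$ for $r\le0$. Set $F(\emptyset)=1$, and set $F=0$ on sets that are not states. For the states of layers $t=1,\dots,n$ in turn, compute
\begin{equation}\label{eq:dp}
F(S)=\sum_{j\in S,\ |j-t|\le k}A[t,j]\,F(S\setminus\{j\}).
\end{equation}
To sample, start with $S=[n]$. For $t=n,\dots,1$, choose $j$ with probability proportional to its term in \eqref{eq:dp}, set $\pi(t)=j$, and remove $j$ from $S$.

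\begin{lemma}\label{lem:dp}
For $k\ge1$, the recursion computes $F([n])=Z(\Omega_k)$ in time $O(nk4^k)$. Each sample then takes time $O(nk)$ and has law $\P(\,\cdot\mid\Omega_k)$.
\end{lemma}

The verification is in Appendix~\ref{app:dp}. For the $k$ of Lemma~\ref{lem:trunc} we have $4^k\le4(n^2/\epsilon)^{(\log4)/\beta}$. Lemmas~\ref{lem:trunc} and~\ref{lem:dp} therefore prove Theorem~\ref{thm:main}, with $\hat Z=F([n])$.

\subsection{All Exponents in Almost Linear Time}

For $\alpha<1$, the bound \eqref{eq:decay} gives a band of width of order $\log^{1/\alpha}(n/\epsilon)$, which has too many states. Applying Lemma~\ref{lem:per} to several edges at once shows that nearly all of these states can be discarded.

\begin{theorem}\label{thm:all}
Fix any $\alpha,\beta,\eta>0$. Conclusions (i) and (ii) of Theorem~\ref{thm:main} hold with time $O(n(n/\epsilon)^\eta)$ for preprocessing and computing $\hat Z$, and time $O(n\log^{1/\alpha}(2n/\epsilon))$ per sample.
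\end{theorem}

The proof is in Appendix~\ref{app:all}.

\begin{remark}
For $\alpha=1$, the decay constant stated in \cite[Lemma 3.2]{AA} is $e^{-\beta}/\cosh\beta$, which is smaller than the $e^{-\beta}$ of \eqref{eq:decay}. It determines the exponent $C=C(\beta)>0$ in their preprocessing time $O(n(n/\epsilon)^C)$. Theorem~\ref{thm:all} allows any positive exponent, so it also recovers the running times given there.
\end{remark}

\section{Parameter Estimation via Maximum Likelihood}\label{sec:mle}

Let $\pi^{(1)},\dots,\pi^{(m)}$ be independent samples from $\P_{\alpha_0,\beta_0,\sigma_0}$, and write $\theta=(\alpha,\beta)$. The two-step estimator of \cite{AA} first chooses $\hat\sigma_m$ to minimize $\sum_l d_1(\pi^{(l)},\sigma)$. With this center fixed, it maximizes the likelihood over $\theta\in(0,\infty)^2$. Here we follow the definition in their Appendix B.2; their Algorithm 1 accepts any stationary point.

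Their Theorem 2.4 asserts that $\P(\hat\sigma_m\ne\sigma_0)\le n!\,e^{-m/(3n^4)}$ for all parameter values. No estimator satisfies this. Fix $n\ge2$, choose $m$ so that the bound is below $1/3$, and let $\beta_0\to0$. The law of the data tends to the uniform law, whatever $\sigma_0$ is. On uniform data, the estimator would thus return each of two different rankings with probability at least $2/3$. Their theorem also needs $n\ge3$, since for $n=2$ the model does not depend on $\alpha$. We prove the following version.

\begin{theorem}\label{thm:mle}
Let $n\ge3$ and $\alpha_0,\beta_0>0$.
\begin{enumerate}
\item If $\alpha_0\ge1$, then $\hat\sigma_m\to\sigma_0$ almost surely, and
\[
\P(\hat\sigma_m\ne\sigma_0)\le n^3e^{-m\gamma^2/2},
\qquad
\gamma:=\tfrac14(1-e^{-2\beta_0})\tanh^4(\beta_0/2).
\]
\item Almost surely, for all large $m$, the likelihood has a maximizer over $(\theta,\sigma)$, and every maximizer has center $\sigma_0$. Its other component $\hat\theta_m$ converges to $\theta_0$ almost surely, and
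\[
\sqrt m\,(\hat\theta_m-\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).
\]
The Fisher information $\mathcal I$ is the covariance matrix of $(\beta\,\partial_\alpha d_\alpha(\pi,\sigma_0),\,d_\alpha(\pi,\sigma_0))$ at the true parameters. If $\alpha_0\ge1$, the same conclusions hold for the two-step estimator.
\end{enumerate}
\end{theorem}

Part 1 combines the exchange argument of \cite[Appendix B.1]{AA} with the count behind Lemma~\ref{lem:per}. Part 2 is the classical argument for multinomial models (see Birch \cite{birch}). Both are proved in Appendix~\ref{app:mle}.

\paragraph{Limitations and Future Work.}
As in \cite{AA}, the running times are not polynomial in $1/\beta$. On the estimation side, we do not prove that every stationary point of the likelihood is consistent, or that $\hat\sigma_m$ is consistent when $\alpha_0<1$. The exchange inequality \eqref{eq:exchange}, on which \cite{AA} also relies, fails in that range: at $(i,j,a,b)=(1,2,2,3)$ it reads $2\le2^\alpha$.

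\appendix

\section{Proofs for Efficient Sampling}

\subsection{The Permanent Inequality (Proof of Lemma~\ref{lem:per})}\label{app:per}

\begin{proof}
By symmetry,
\[
(\per A[I,J])^2=\per A[I,J]\cdot\per A[J,I]=\sum_{R,B}w(R+B).
\]
Here $R$ is a red matching of rows $I$ onto columns $J$, and $B$ is a blue matching of rows $J$ onto columns $I$. The multigraph $G=R+B$ is their union, with multiplicities kept and colors forgotten. Its nontrivial components are doubled edges, paths, and cycles of length at least four. Let $c(G)$ be the number of these cycles.

Each $G$ comes from at most $2^{c(G)}$ pairs $(R,B)$. Indeed, a doubled edge lies in both matchings, and colors alternate along paths and cycles. A cycle thus has at most two colorings. A path has at most one, because $I$ and $J$ determine which matching covers its endpoint.

In $G$, row $x$ and column $x$ both have degree $r_x=\mathbf 1_I(x)+\mathbf 1_J(x)$. Add $2-r_x$ copies of the edge $(x,x)$ for every $x$. This gives a $2$-regular bipartite multigraph $G^+$ with $w(G^+)=w(G)$. The added edges do not depend on $G$, so $G\mapsto G^+$ is injective. They touch no cycle of $G$, so $c(G^+)\ge c(G)$.

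Any $2$-regular bipartite multigraph $H$ on the rows and columns consists of doubled edges and even cycles. It therefore equals $\pi+\pi'$ for exactly $2^{c(H)}$ ordered pairs of permutations. Hence
\begin{equation}\label{eq:count}
(\per A[I,J])^2
\le\sum_G2^{c(G^+)}w(G^+)
\le\sum_H2^{c(H)}w(H)
=\sum_{\pi,\pi'}w(\pi)w(\pi')
=(\per A)^2 .
\end{equation}

For the last claim we may assume that $M$ is a matching, since otherwise $\P(M\subseteq\pi)=0$. If $I$ and $J$ are the rows and columns it misses, then $\P(M\subseteq\pi)=w(M)\per A[I,J]/\per A\le w(M)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

\begin{proof}
Every nonempty $\Omega\subseteq S_n$ satisfies
\begin{equation}\label{eq:cond}
Z(\Omega)=\P(\Omega)\,Z_n,
\qquad
\|\P-\P(\,\cdot\mid\Omega)\|_{\mathrm{TV}}=1-\P(\Omega).
\end{equation}
By \eqref{eq:decay} and a union bound, $1-\P(\Omega_k)\le\sum_{|i-j|>k}e^{-\beta|i-j|^\alpha}\le n^2e^{-\beta k}\le\epsilon$.
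\end{proof}

\subsection{Proof of Lemma~\ref{lem:dp}}\label{app:dp}

\begin{proof}
Expanding \eqref{eq:dp} shows that $F([n])$ is the total weight of those $\pi\in\Omega_k$ for which every $\pi([t])$ is a state. All $\pi\in\Omega_k$ qualify, because $\pi(i)\le t+k$ for $i\le t$ and $\pi^{-1}(j)\le t$ for $j\le t-k$. The sampler returns such a $\pi$ with probability
\[
\prod_{t=1}^n\frac{A[t,\pi(t)]\,F(\pi([t-1]))}{F(\pi([t]))}=\frac{w(\pi)}{F([n])}.
\]
A state of layer $t$ is specified by $2k$ bits, recording which of $t-k+1,\dots,t+k$ it contains. So each layer has at most $4^k$ states, and each sum in \eqref{eq:dp} has at most $2k+1$ terms.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\begin{proof}
Let $E_t$ be the set of edges $(i,j)$ with exactly one of $i,j$ in $[t]$; in particular $E_0=E_n=\emptyset$. At most $2h$ edges of $E_t$ have length $|i-j|=h$. So for every $s>0$,
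\begin{equation}\label{eq:moment}
\sum_{M\subseteq E_t}w(M)^s=\prod_{(i,j)\in E_t}\bigl(1+A[i,j]^s\bigr)
\le K_s:=\exp\Bigl(\sum_{h\ge1}2h\,e^{-s\beta h^\alpha}\Bigr)<\infty .
\end{equation}
Put $\delta=(\epsilon/(nK_{1/2}))^2$, and call $M\subseteq E_t$ \emph{heavy} if $w(M)\ge\delta$. Since all entries of $A$ are at most $1$, subsets of heavy sets are heavy. In particular, edges of heavy sets have length at most $k:=\lceil(\beta^{-1}\log(1/\delta))^{1/\alpha}\rceil$.

For $M\subseteq E_t$, let $T_t(M)$ be the symmetric difference of $[t]$ and the set of columns covered by $M$. Every permutation satisfies $\pi([t])=T_t(\pi\cap E_t)$. Run \eqref{eq:dp} and its sampler, keeping in layer $t$ only the states of the form $T_t(M)$ with $M$ heavy. As in Appendix~\ref{app:dp}, this computes $Z(\Omega)$ and samples from $\P(\,\cdot\mid\Omega)$, where $\Omega$ consists of those $\pi\in\Omega_k$ for which every $\pi([t])$ is kept.

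\smallskip
\noindent\textbf{Accuracy.} Every off-diagonal edge lies in some $E_t$. Hence $\pi\in\Omega$ whenever all the sets $\pi\cap E_t$ are heavy. By Lemma~\ref{lem:per} and \eqref{eq:moment},
\[
1-\P(\Omega)\le\sum_{t=1}^{n-1}\ \sum_{M\subseteq E_t,\ w(M)<\delta}w(M)\le n\,\delta^{1/2}K_{1/2}=\epsilon .
\]
Both guarantees now follow from \eqref{eq:cond}.

\smallskip
\noindent\textbf{Time Complexity.} By \eqref{eq:moment}, each $E_t$ has at most $K_s\delta^{-s}$ heavy subsets. They are drawn from $O(k^2)$ edges and are closed under taking subsets. A depth-first search that adds edges in a fixed order therefore lists them in time $k^{O(1)}$ each. Store the states of each layer as $2k$-bit strings in a trie, with links to their predecessors in \eqref{eq:dp}. Preprocessing takes time $O(n\delta^{-s}k^{O(1)})$, which is $O(n(n/\epsilon)^\eta)$ for $s=\eta/4$. Following the links, each sample takes time $O(nk)$.
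\end{proof}

\section{Proof of Theorem~\ref{thm:mle}}\label{app:mle}

Relabel the items so that $\sigma_0=\id$.

\subsection{The Central Ranking (Part 1)}

\begin{proof}
We drop the subscripts of $\alpha_0$ and $\beta_0$. Let $q_t(i)$ be the fraction of samples with $\pi^{(l)}(i)\le t$. The identity $|a-b|=\sum_t|\mathbf 1_{a\le t}-\mathbf 1_{b\le t}|$ gives
\[
\frac1m\sum_{l=1}^m d_1(\pi^{(l)},\sigma)=2\sum_{t=1}^n\Bigl(t-\sum_{i:\,\sigma(i)\le t}q_t(i)\Bigr).
\]
So $\id$ is the unique minimizer if $q_t(i)>q_t(j)$ for all $i\le t<j$.

For $i<j$ and $a<b$, convexity gives
\begin{equation}\label{eq:exchange}
|a-i|^\alpha+|b-j|^\alpha\le|b-i|^\alpha+|a-j|^\alpha .
\end{equation}
Thus, for $i\le t<j$, all terms of the following sum are nonnegative. Keeping those in which $\pi$ fixes $i$ and $j$, we get
\[
\mathbb E[q_t(i)-q_t(j)]
=\sum_{\pi:\,\pi(i)\le t<\pi(j)}\bigl(\P(\pi)-\P(\pi\circ(i\ j))\bigr)
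\ge(1-e^{-2\beta})\,\P(\pi(i)=i,\ \pi(j)=j).
\]

Let $p=\P(\pi(i)=i)$, and apply \eqref{eq:count} with $I=[n]\setminus\{i\}$ and $J=[n]\setminus\{x\}$. Every $G^+$ contains the edge $(i,i)$, so only pairs in which $\pi$ or $\pi'$ fixes $i$ are needed there. These pairs have total weight at most $2pZ_n^2$. Hence $\P(\pi(i)=x)\le A[i,x]\sqrt{2p}$. The row sums of $A$ are at most $\sum_{h\in\mathbb Z}e^{-\beta|h|}=\coth(\beta/2)$, so summing over $x$ gives $p\ge\frac12\tanh^2(\beta/2)$. The same argument, applied to $A$ with row and column $i$ deleted, gives this bound for $\P(\pi(j)=j\mid\pi(i)=i)$.

Therefore $q_t(i)-q_t(j)$ is an average of $m$ independent variables in $[-1,1]$ with mean at least $\gamma$. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-m\gamma^2/2}$. A union bound over $(i,t,j)$ gives the stated bound, and the Borel--Cantelli lemma gives almost sure convergence.
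\end{proof}

\subsection{Consistency and Asymptotic Normality (Part 2)}

\begin{proof}
Let $\hat p_m$ be the empirical law of the samples on $S_n$, and let $\P$ be the true law. Maximizing the likelihood means minimizing the relative entropy $D(\hat p_m\,\|\,\P_{\theta,\sigma})$. The parameters can be read continuously from the law, because $\sigma$ is its unique mode and
\[
\log\frac{\P_{\theta,\id}(\id)}{\P_{\theta,\id}((1\ 2))}=2\beta,
\qquad
\log\frac{\P_{\theta,\id}(\id)}{\P_{\theta,\id}((1\ 3))}=2^{1+\alpha}\beta .
\]
So for any closed ball $U\subset(0,\infty)^2$ centered at $\theta_0$, the laws with $(\theta,\sigma)\notin U\times\{\id\}$ are bounded away from $\P$ in total variation.

Almost surely $\hat p_m\to\P$, and then $D(\hat p_m\,\|\,\P)\to0$. By Pinsker's inequality, $D(\hat p_m\,\|\,\P_{\theta,\sigma})$ is eventually bounded away from zero, uniformly outside $U\times\{\id\}$. Since $U$ is compact, maximizers eventually exist and all lie in $U\times\{\id\}$. Shrinking $U$ proves consistency.

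Put $\ell_m(\theta)=\sum_\pi\hat p_m(\pi)\log\P_{\theta,\id}(\pi)$. For large $m$,
\[
0=\nabla\ell_m(\hat\theta_m)=\nabla\ell_m(\theta_0)+H_m(\hat\theta_m-\theta_0),
\]
where $H_m$ is the Hessian of $\ell_m$ averaged over the segment from $\theta_0$ to $\hat\theta_m$. The sum defining $\ell_m$ has finitely many smooth terms, so $H_m\to-\mathcal I$ almost surely. The central limit theorem gives $\sqrt m\,\nabla\ell_m(\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal I)$. The matrix $\mathcal I$ is invertible, because $(\partial_\alpha d_\alpha,d_\alpha)$ takes the non-collinear values $(0,0)$, $(0,2)$ and $2^{1+\alpha}(\log2,1)$ at $\id$, $(1\ 2)$ and $(1\ 3)$. Slutsky's lemma now gives the normal limit.

Finally, if $\alpha_0\ge1$, part 1 shows that almost surely $\hat\sigma_m=\id$ for all large $m$. The two-step estimator is then eventually a joint maximizer.
\end{proof}

\end{document}
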